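\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Spl}{\mathcal{S}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\phi}{\varphi}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{exe}{Example}

\begin{document}
\title{Minimax rates for densities with colliding irregularities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

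\begin{abstract}
We consider densities of global H\"older regularity $\beta$ that have a higher regularity $\alpha$ between $m\ge2$ break points, with no condition on the spacing of these points. We determine the minimax $L_p$ risk up to constants for all $\alpha,\beta,m$ and $p$, both when the break points are known and when they are not. For large $p$ the cost of not knowing them is not monotone in $m$. It is a constant for small $m$, a power of the sample size in an intermediate range, and a power of its logarithm beyond. At the first value of $m$ in the intermediate range, the rate can be governed by an integer lying strictly between $\beta$ and $\alpha$. We compute this integer through a real and quantitative form of the polynomial $abc$ inequality. It depends on the parity of the number of derivatives that may jump.
\end{abstract}

\section{Introduction}

\subsection{Context and motivations}

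A jump in a density or in one of its derivatives slows down kernel estimators with a fixed bandwidth \cite{Eeden,CH}. For the $L_2$ risk this is a defect of the method only. Block thresholding keeps the rate of the smooth case \cite{HKP}, and in the white noise model finitely many jumps do not even change the minimax constant \cite{Oud}. Local bandwidth selection \cite{LMS,Spok} is another way of confining the effect of an irregularity to its neighbourhood.

For the $L_p$ risk with $p$ large, these neighbourhoods can dominate. Duval and Schmisser \cite{DS} study densities that are $\beta$-H\"older everywhere and $\alpha$-H\"older between $m$ points, $0\le\beta<\alpha$. Put
\begin{equation}\label{eq:rates}
\phi_n=n^{-\frac{p\alpha}{2\alpha+1}},\qquad
\psi_n(\gamma)=n^{-\frac{p\gamma+1}{2\gamma+1}},\qquad
\bar\psi_n(\gamma)=\Big(\frac{\log n}{n}\Big)^{\frac{p\gamma+1}{2\gamma+1}}.
\end{equation}
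With a bandwidth that shrinks near the break points they obtain the rate $\phi_n+\psi_n(\beta)$. Their adaptive estimator, which is not given the points, loses a factor $(\log n)^{p/2}$. Their lower bound concerns a larger class, in which the density may be rough on a whole interval around each point. The number $m$ enters only the constants.

\medskip

We ask how many irregularities it takes for the term $\psi_n(\beta)$ to be really present, and whether the answer depends on knowing where they are. The class of \cite{DS} puts no condition on the distances between break points. Several of them may therefore gather and imitate a rough function, and one expects their number to matter.

Let $r=\lceil\alpha\rceil$, and let $\mu=\lceil\alpha\rceil-\lceil\beta\rceil$ be the number of derivatives that may jump at a break point. Theorems \ref{thm:UB} and \ref{thm:LB} give the following orders for the minimax risk, in the least favourable configuration of $m\ge2$ points.
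\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
 & known break points & unknown break points\\ \hline
$2m\mu\le r$ & $\phi_n$ & $\phi_n$\\
$m\mu\le r<2m\mu$ & $\phi_n$ & $\phi_n+\psi_n(\beta^*)$\\
$r<m\mu$ & $\phi_n+\psi_n(\beta)$ & $\phi_n+\bar\psi_n(\beta)$
\end{tabular}
\end{center}
In the first line the irregularities cost nothing, for every $p$ and also for the uniform norm. In the second, for $p$ large, not knowing them costs a power of $n$ and no logarithm. In the third it costs only a logarithm. The exponent $\beta^*$ equals $\beta$ for all $m$ with at most one exception, where it is given by the explicit formula \eqref{eq:sigma}.

\medskip

The closest earlier result is due to Shen, Han and Han \cite{SHH}. For exact splines with free knots, in Gaussian regression with squared loss, they show that the minimax risk passes from $(\log\log n)/n$ to $(\log n)/n$ when, in our notation, $m\mu$ exceeds $r$. This is our second threshold, and it has the same cause, namely the existence of a compactly supported spline. The first threshold, the polynomial gaps and the exponent $\beta^*$ cannot be seen with their loss, and we have not found them in the literature. In the third line, the upper bound for known points is that of \cite{DS}, and $\bar\psi_n$ is the familiar rate of the sparse zone for Besov classes \cite{DJKP}, from which we borrow the hidden bump argument. In numerical analysis it is known that one unknown singular point of a continuous function does not slow down uniform approximation from adaptively chosen values \cite{PW}.

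The value of $\beta^*$ comes from a classical question: how small can the degree of the difference of two polynomials with multiple roots be? Over $\mathbb C$ it is governed by the Mason--Stothers inequality \cite{Sto,Mas}, and the extremal cases are described by Riemann's existence theorem \cite{Zan,PZ}. Here the multiple roots are the break points, so they must be real, and this changes the answer. We also need an inequality that remains uniform when the roots merge.

\medskip

The model is set out below. Section \ref{sec:main} contains the upper bounds, the lower bounds and the result on splines that determines $\beta^*$. Section \ref{sec:adapt} treats an unknown number of irregularities and the uniform norm. The remaining proofs are in Section \ref{sec:prf}.

\subsection{Piecewise H\"older densities}

We observe i.i.d.\ variables $X_1,\dots,X_n$ with density $f$ and empirical measure $\PP_n$. We estimate $f$ on a compact interval $I_0$ of positive length, and write $I_1=I_0+[-1,1]$. Fix $1\le p<\infty$, $0\le\beta<\alpha$, $L,M>0$ and an integer $m\ge2$, and set
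\[
r=\lceil\alpha\rceil,\qquad k=\lceil\beta\rceil,\qquad \mu=r-k,\qquad \nu=2m\mu-r .
\]
For $\gamma>0$ and $j=\lceil\gamma\rceil-1$, the H\"older ball $\Sigma(\gamma,L,M,J)$ consists of the $C^j$ functions on the interval $J$ such that $|f|\le M$ and $|f^{(j)}(x)-f^{(j)}(x')|\le L|x-x'|^{\gamma-j}$ for $|x-x'|\le1$. For $\gamma=0$ only $|f|\le M$ is required.

\begin{defi}[The class of \cite{DS}, on the real line]
For a finite set $\x\subset\R$, let $\F(\x)$ be the set of right-continuous densities in $\Sigma(\beta,L,M,\R)$ whose restriction to each component $J$ of $\R\setminus\x$ extends to an element of $\Sigma(\alpha,L,M,\bar J)$. Let $\F_m=\bigcup_{|\x|=m}\F(\x)$.
\end{defi}

A point of $\x$ need not be a true irregularity, so $\F_m$ increases with $m$. The minimax risks with known and with unknown break points are
\[
\Risk_n^\circ=\sup_{|\x|=m}\ \inf_{\hat f}\ \sup_{f\in\F(\x)}\E\big[\|\hat f-f\|_{p,I_0}^p\big],
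\qquad
\Risk_n=\inf_{\hat f}\ \sup_{f\in\F_m}\E\big[\|\hat f-f\|_{p,I_0}^p\big].
\]

\begin{defi}[Effective regularity]
The number $m$ is \emph{critical} if $1\le\nu\le\mu$, that is, if $(2m-1)\mu\le r<2m\mu$. In that case set $\beta^*=\max(\beta,\sigma)$, where
\begin{equation}\label{eq:sigma}
\sigma=r-\nu-2(m-1)+\delta,\qquad
\delta=\begin{cases}
m-\nu&\text{if $\mu$ is odd and $\nu<m$},\\
1&\text{if $\mu$ and $\nu$ are even and $\nu<2m$},\\
0&\text{otherwise.}
\end{cases}
\end{equation}
If $m$ is not critical, set $\beta^*=\beta$.
\end{defi}

At most one $m$ is critical. For this $m$ we have $0\le\delta\le m-1$, which gives $0\le\sigma\le r-2$. Hence $\beta\le\beta^*<\alpha$ in all cases. If $\mu\le2$ then $\sigma\le k-1$, so that $\beta^*=\beta$.

\medskip
\noindent\textbf{Notations.} The positive constants $c,C$ may depend on $\alpha,\beta,L,M,m,p,I_0$ and on the fixed ingredients of the estimators. They never depend on $n$, $f$ or the positions of the break points. The sample size is always assumed large enough. For $t>0$, $\langle t\rangle$ is the smallest integer power of $2$ that is at least $t$. We set
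\[
v(h)=(nh)^{-1/2},\qquad H=\langle n^{-1/(2\alpha+1)}\rangle,\qquad d_\x(x)=1\wedge\operatorname{dist}(x,\x),\qquad d_\x(J)=\inf_{J}d_\x .
\]
A \emph{cell} is a dyadic interval contained in $I_1$. For a cell $J$ and a function $g$ put
\[
Z_J(g)=\sqrt{n/|J|}\ \Big|\PP_n(J)-\int_Jg\Big| .
\]
Since $f\le M$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\PP\big(Z_J(f)>t\big)\le2\exp\Big(-\frac{t^2}{2M+t\,v(|J|)}\Big),\qquad t>0 .
\end{equation}
Finally, $\hat f_H$ is the kernel estimator with bandwidth $H$, for a bounded kernel supported in $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,r-1$. The usual bias bound and Rosenthal's inequality give, for $f\in\F(\x)$,
\begin{equation}\label{eq:kernel}
\E\big[|\hat f_H(x)-f(x)|^p\big]\le Cv(H)^p\le C\phi_n\qquad\text{if }d_\x(x)\ge H .
\end{equation}

\section{Minimax rates}\label{sec:main}

\subsection{Upper bounds}

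With the notation \eqref{eq:rates}, define
\[
\rho_n^\circ=\phi_n+\psi_n(\beta)\one_{m\mu>r},\qquad
\rho_n=\phi_n+\psi_n(\beta^*)\one_{m\mu\le r<2m\mu}+\bar\psi_n(\beta)\one_{m\mu>r}.
\]

\begin{thm}\label{thm:UB}
For all $0\le\beta<\alpha$, $m\ge2$ and $p\ge1$, we have $\Risk_n^\circ\le C\rho_n^\circ$ and $\Risk_n\le C\rho_n$.
\end{thm}

The term $\psi_n(\gamma)$ is of larger order than $\phi_n$ exactly when $p>(2\alpha+1)/(\alpha-\gamma)$. This number exceeds $2$, so the three regimes cannot be told apart in $L_2$.

The proof rests on a deterministic inequality, which says how well a few histogram cells around $x$ determine the value at $x$. Let $R=r(2m+1)+1$. For dyadic $h$ put
\[
[w]_{x,h}=\max\Big\{\frac1h\Big|\int_Jw\Big|:\ J\text{ a cell of length $h$ contained in }[x-Rh,x+Rh]\Big\}.
\]

\begin{prop}\label{prop:local}
Let $f\in\F(\x)$ and $g\in\F(\y)$ with $|\x|,|\y|\le m$. Let $x\in I_0$, and let $h\le1/(2R)$ be dyadic.

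(i) If $(x-Rh,x+Rh)$ contains $q$ points of $\x\cup\y$ and $q\mu\le r$, then
$|f(x)-g(x)|\le C([f-g]_{x,h}+h^\alpha)$.

(ii) In all cases $|f(x)-g(x)|\le C([f-g]_{x,h}+h^{\beta^*})$.
\end{prop}

This is proved in Section \ref{sec:prf}. Part (i) explains the two thresholds. Two competing densities have $m$ break points between them when these are known, and up to $2m$ when they are not.

In the intermediate regime we must search for the break points without paying a logarithm. To do so, we ask each candidate to fit the data tightly near its own break points and more loosely away from them. The loose constraints do no harm, because far from the break points of \emph{either} density part (i) allows a large value of $h$.

\begin{proof}[Proof of Theorem \ref{thm:UB}]
The bound on $\Risk_n$ for $m\mu>r$ is contained in Theorem \ref{thm:adapt} below. We therefore assume that $f\in\F(\x)$ with $|\x|=m$, and that either $\x$ is known or $m\mu\le r$.

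\emph{A preliminary fit.} Let $h_*=\langle n^{-1/(2\beta^*+1)}\rangle\ge1/n$. For $|\y|=m$ and $g\in\F(\y)$ define
\[
T(g,\y)=\max_{J:\ h_*\le|J|\le H}\frac{Z_J(g)}{\log(2+w_J(\y))},\qquad w_J(\y)=\frac{|J|+d_\y(J)}{h_*}\ge1 .
\]
Let $(\hat g,\hat\y)$ minimise $T$ up to an additive error $1$, under the constraint $\y=\x$ when $\x$ is known. The criterion depends on the data through finitely many counts, so this choice can be made measurable.

Write $T_0=T(f,\x)$. For $w\ge1$, the number of cells of length $2^jh_*$ with $w_J(\x)\le w$ is at most $Cw2^{-j}$. At most $Cw$ cells in all satisfy this inequality, and so $\sum_J(2+w_J(\x))^{-2}\le C$. By \eqref{eq:bern}, for $t$ larger than a constant,
\begin{equation}\label{eq:T}
\PP(T_0>t)\le2\sum_J(2+w_J(\x))^{-ct}\le Ce^{-ct}.
\end{equation}

Fix $x\in I_0$ and let $\Delta=\max(d_\x(x),d_{\hat\y}(x))$. As $T(\hat g,\hat\y)\le T_0+1$, for every dyadic $h\in[h_*,H]$ we have
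\begin{equation}\label{eq:cells}
[f-\hat g]_{x,h}\le C(1+T_0)\,v(h)\log\Big(2+\frac{h+\Delta}{h_*}\Big).
\end{equation}
If $\Delta\ge Rh_*$, take the largest such $h$ with $Rh\le\Delta$. The interval $(x-Rh,x+Rh)$ then misses $\x$ or $\hat\y$. It contains at most $m$ points of $\x\cup\hat\y$, and none if $\x$ is known. So Proposition \ref{prop:local}(i) applies, and $h^\alpha\le Cv(h)$. If $\Delta<Rh_*$, take $h=h_*$ and use part (ii), with $h_*^{\beta^*}\le Cv(h_*)$. In both cases either $h=H$ or $h\asymp h_*+\Delta$, and $h=H$ as soon as $d_\x(x)\ge RH$. The function $\Psi(y)=(1+y)^{-1/2}(2+\log(1+y))$ is decreasing and $\Delta\ge d_\x(x)$. Hence
\begin{equation}\label{eq:point}
|\hat g(x)-f(x)|\le C(1+T_0)\Big\{v(H)\log n+v(h_*)\Psi\Big(\frac{d_\x(x)}{h_*}\Big)\one_{d_\x(x)<RH}\Big\}.
\end{equation}
If $2m\mu\le r$, or if $\x$ is known and $m\mu\le r$, part (i) applies with $h=H$ at every $x$. The second term in \eqref{eq:point} can then be dropped.

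\emph{The final estimator.} Put $t_n=v(H)\log^3n$ and
\begin{equation}\label{eq:final}
\hat f(x)=\text{the point of }[\hat g(x)-t_n,\hat g(x)+t_n]\text{ nearest to }\hat f_H(x).
\end{equation}
We always have $|\hat f-f|\le|\hat g-f|+t_n\le M+t_n$. Moreover $|\hat f-f|\le|\hat f_H-f|$ wherever $|\hat g-f|\le t_n$. If the latter holds outside a set $B\subset I_0$ with $|B|\le CH$, then, since $Ht_n^p\le C\phi_n$,
\begin{equation}\label{eq:split}
\|\hat f-f\|_{p,I_0}^p\le\int_{I_0\setminus B}|\hat f_H-f|^p+C\int_B|\hat g-f|^p+C\phi_n .
\end{equation}
On the event $\{T_0\le\log^{3/2}n\}$, the bound \eqref{eq:point} allows us to take $B=\{d_\x<RH\}\cap I_0$. The complement of this event has probability $o(\phi_n)$ by \eqref{eq:T}. The first integral has expectation at most $C\phi_n$ by \eqref{eq:kernel}. By \eqref{eq:T} and \eqref{eq:point}, the second has expectation at most
\[
C\phi_n+Ch_*v(h_*)^p\int_0^{RH/h_*}\Psi(y)^p\,dy ,
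\]
and the last term is absent in the two cases singled out after \eqref{eq:point}. For $p>2$ the integral is bounded and $h_*v(h_*)^p\asymp\psi_n(\beta^*)$. For $p\le2$ the last term is at most $CHv(H)^p\log^3n\le C\phi_n$. Since $\beta^*=\beta$ when $m\mu>r$, the proof is complete.
\end{proof}

The rates in the following examples are exact, by Theorem \ref{thm:LB}.

\begin{exe}[Kinks]\label{ex:kink}
Let $\alpha=2$, $\beta=1$ and $p>5$. For suitable $L$ and $M$, the class $\F_m$ contains the mixtures of $m$ translates of the Laplace density. For $m=2$ the risk is $n^{-2p/5}$ when the kinks are known and $n^{-(p+1)/3}$ when they are not. Indeed a short ramp between two levels is determined by these levels if its end points are given, whereas two ramps of different slopes are hard to distinguish. Three kinks suffice to build a small tent. For $m\ge3$ the two risks are $n^{-(p+1)/3}$ and $(\log n/n)^{(p+1)/3}$.
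\end{exe}

\begin{exe}[Jumps in the third derivative]\label{ex:cubic}
Let $\alpha=4$, $\beta=3$ and $p>9$. Two unknown irregularities, however close, leave the rate $n^{-4p/9}$ unchanged. Three or four leave it unchanged if they are known, and slow it down to $n^{-(3p+1)/7}$ if they are not. From five on, the two risks are $n^{-(3p+1)/7}$ and $(\log n/n)^{(3p+1)/7}$.
\end{exe}

\begin{rmk}
The definition of $\F(\x)$ does not bound derivatives of order larger than $\beta$ on short pieces, and the lower bounds use this freedom. The existence of three regimes does not depend on it. In Examples \ref{ex:kink} and \ref{ex:cubic}, all derivatives up to order $\alpha$ are bounded on every piece, uniformly over the class.
\end{rmk}

\subsection{Lower bound result}

The next bounds hold on the classes $\F(\x)$ and $\F_m$ themselves.

\begin{thm}\label{thm:LB}
For all $0\le\beta<\alpha$, $m\ge2$ and $p\ge1$, we have $\Risk_n^\circ\ge c\rho_n^\circ$ and $\Risk_n\ge c\rho_n$.
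\end{thm}

In the intermediate regime no nonzero bump can be built with $m$ knots. The two hypotheses of the proof are therefore both irregular, and only their difference is localised.

\subsection{The critical number of irregularities}

A \emph{spline} with knots in a finite set $\mathbf t$ is a function
\[
s=s_-+\sum_{t\in\mathbf t}\sum_{j=k}^{r-1}c_{t,j}(\cdot-t)_+^j ,
\]
where $s_-$ is a real polynomial of degree less than $r$ and the $c_{t,j}$ are real. We write $s_+$ for the polynomial that equals $s$ to the right of the knots, and $P_s=s_+-s_-$. Let $\Spl_q$ be the set of splines with at most $q$ knots. In what follows $\|\cdot\|$ is the supremum norm on $[-1,1]$.

When $\nu\ge1$ there are two distinct splines in $\Spl_m$ that vanish on the left and agree on the right. To turn them into densities we must rescale them as $h^\gamma s(\cdot/h)$, and this stays locally bounded as $h\to0$ only if $\gamma\ge\deg s_+$. The rate is thus decided by the smallest possible degree of the common polynomial.

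\begin{thm}\label{thm:spline}
Let $m\ge2$ be critical and let $\sigma$ be given by \eqref{eq:sigma}.

(i) There are distinct $s_0,s_1\in\Spl_m$ with $(s_0)_-=(s_1)_-=0$ and $(s_0)_+=(s_1)_+$ of degree at most $\sigma$.

(ii) If $s_0,s_1\in\Spl_m$ have their knots in $[-1,1]$, then $u=s_1-s_0$ satisfies
\[
\|u\|\le C\big(\|u_-\|+\|u_+\|+\|P_{s_0}^{(\sigma)}\|\big),
\]
where $C$ does not depend on the knots. In particular $\sigma$ cannot be lowered in (i).
\end{thm}

We shall see that pairs as in (i) correspond to identities $Va^\mu-Ub^\mu=W$ with $0\le\deg W<\nu$, where the roots of $a$ and $b$ are the knots. The common polynomial has degree $\deg(Va^\mu)-\nu$. The Mason--Stothers inequality bounds this degree below by $\sigma-\delta$. The correction $\delta$ appears because the knots must be real.

\begin{exe}
Let $m=2$, $\alpha=4\mu-1$ and $\beta=3\mu-1$ with $\mu\ge3$, so that $\nu=1$. Then $\beta^*=\alpha-2$ if $\mu$ is odd and $\beta^*=\alpha-3$ if $\mu$ is even. For $(\alpha,\beta)=(11,8)$ we get $\beta^*=9$, and the risk is $n^{-11p/23}+n^{-(9p+1)/19}$. For $(\alpha,\beta)=(15,11)$ we get $\beta^*=12$.
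\end{exe}

\section{Adaptation to the number of irregularities}\label{sec:adapt}

Suppose now that $m$ is unknown. We follow the principle of choosing the simplest candidate that passes a family of multiscale tests \cite{DK,FMS}. Fix $A>0$ with $A^2\ge(p+1)(2M+A)$. Call $g$ \emph{admissible} if
\[
Z_J(g)\le A\sqrt{\log n}\qquad\text{for all cells $J$ with }(\log n)/n\le|J|\le1 .
\]
Among the pairs $(g,\y)$ with $g\in\F(\y)$ admissible, let $(\hat g,\hat\y)$ be one for which $|\y|$ is smallest. Set $\hat g=0$ if there is none. Define $\hat f$ from $\hat g$ by \eqref{eq:final}.

\begin{thm}\label{thm:adapt}
This estimator does not depend on $m$, and for every $m\ge2$
\[
\sup_{f\in\F_m}\E\big[\|\hat f-f\|_{p,I_0}^p\big]\le C\big(\phi_n+\bar\psi_n(\beta^*)\one_{2m\mu>r}\big).
\]
\end{thm}

It is therefore rate optimal in the first and third regimes, and within a logarithmic factor in the second. We do not claim that this last factor is necessary. All our estimators use $\alpha,\beta,L$ and $M$, and we do not study their computational cost.

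The same arguments settle the uniform norm.

\begin{cor}\label{cor:sup}
If $\|\cdot\|_{p,I_0}^p$ is replaced by $\|\cdot\|_{\infty,I_0}$, the minimax risks have the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & known break points & unknown break points\\ \hline
$2m\mu\le r$ & $(\log n/n)^{\alpha/(2\alpha+1)}$ & $(\log n/n)^{\alpha/(2\alpha+1)}$\\
$m\mu\le r<2m\mu$ & $(\log n/n)^{\alpha/(2\alpha+1)}$ & $n^{-\beta^*/(2\beta^*+1)}$\\
$r<m\mu$ & $n^{-\beta/(2\beta+1)}$ & $(\log n/n)^{\beta/(2\beta+1)}$
\end{tabular}
\end{center}
\end{cor}

\section{Proofs}\label{sec:prf}

\subsection{Two facts on splines}

The idea that a spline with few knots is controlled by its end pieces is also used in \cite{SHH}.

\begin{lemma}\label{lem:ends}
Let $u\in\Spl_q$ have its knots in $[-1,1]$, with $q\mu\le r$. Then $\|u\|\le C(\|u_-\|+\|u_+\|)$, where $C$ depends only on $r$.
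\end{lemma}

\begin{proof}
Take the knot sequence $(t_i)$ in which $-2$ and $2$ are repeated $r$ times and each knot of $u$ is repeated $\mu$ times. There are at most $r+q\mu\le2r$ associated B-splines of order $r$. They are nonnegative and sum to one on $(-2,2)$. By the de Boor--Fix formula \cite[Chapter IX]{dB}, the coefficient of $u$ on the $i$-th B-spline is
\[
\sum_{j=0}^{r-1}(-1)^{r-1-j}\pi_i^{(r-1-j)}(\xi)\,u^{(j)}(\xi),\qquad
\pi_i(y)=\frac1{(r-1)!}\prod_{l=1}^{r-1}(t_{i+l}-y),
\]
for any $\xi$ in its support that is not a knot. We may take $\xi=-3/2$ for the first $r$ B-splines and $\xi=3/2$ for the last $r$. This covers all of them, so every coefficient is at most $C(\|u_-\|+\|u_+\|)$ in absolute value.
\end{proof}

Next let $\mu\ge1$. Let $s$ be a spline, and let $a$ be the monic polynomial whose simple roots are its knots. The distribution $s^{(r)}$ is a combination of derivatives of order less than $\mu$ of Dirac masses at the knots. Its Cauchy transform is therefore
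\[
F_s(z)=\Big\langle s^{(r)},\frac1{z-\cdot}\Big\rangle=\frac{U(z)}{a(z)^\mu},\qquad \deg U<\mu\deg a .
\]
By partial fractions, every real $U$ of such degree comes from exactly one spline with these knots and $s_-=0$. One checks on truncated powers that
\begin{equation}\label{eq:jump}
P_s(x)=\Big\langle s^{(r)},\frac{(x-\cdot)^{r-1}}{(r-1)!}\Big\rangle
=\frac1{2\pi i}\oint F_s(z)\frac{(x-z)^{r-1}}{(r-1)!}\,dz ,
\end{equation}
where the contour surrounds the knots. Hence, at infinity,
\begin{equation}\label{eq:laurent}
F_s(z)=\sum_{j=0}^{r-1}(-1)^{r-1-j}P_s^{(j)}(0)\,z^{j-r}+O(z^{-r-1}).
\end{equation}
Thus $\deg P_s\le j$ if and only if $F_s=O(z^{j-r})$, and $P_s=0$ if and only if $F_s=O(z^{-r-1})$.

Suppose that $s_0$ and $s_1$ have disjoint sets of $m$ knots, and let $u=s_1-s_0$. We write
\begin{equation}\label{eq:abc}
F_{s_0}=\frac U{a^\mu},\qquad F_{s_1}=\frac V{b^\mu},\qquad F_u=\frac W{(ab)^\mu},\qquad W=Va^\mu-Ub^\mu .
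\end{equation}
Then $P_{s_0}=P_{s_1}$ if and only if $\deg W<\nu$.

\subsection{Proof of Theorem \ref{thm:spline}(i)}

We need real rational functions with prescribed ramification at real points. The first step below is a version of Davis' theorem \cite{Dav}. The second is the blowing up of an arc of Pilgrim and Tan Lei \cite{PT}, carried out symmetrically.

\begin{lemma}\label{lem:real}
Let $\ell\ge2$ and let $y_1,\dots,y_\ell$ be real, with $y_i\ne y_{i+1}$. Let $e_1,\dots,e_\ell$ and $c_1,\dots,c_{\ell-1}$ be nonnegative integers, and put $c_0=c_\ell=0$. Assume that $e_i'=e_i-c_{i-1}-c_i\ge1$ for all $i$, and that for $1<i<\ell$
\[
e_i'\text{ is even}\iff(y_i-y_{i-1})(y_{i+1}-y_i)<0 .
\]
Then there are coprime real polynomials $Z,W$ with
\[
\deg W=\sum c_i<\deg Z=1+\sum(e_i-1)-\sum c_i ,
\]
and distinct real points $t_i$ at which $Z/W$ takes the value $y_i$ with multiplicity $e_i$.
\end{lemma}

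\begin{proof}
For $0=t_1\le\dots\le t_\ell=1$ consider the integrals of $\prod_j|x-t_j|^{e_j'-1}$ over the intervals $[t_i,t_{i+1}]$, divided by their sum. This defines a continuous map from the simplex of gaps $(t_{i+1}-t_i)_i$ to itself, and a coordinate of the image vanishes exactly when the corresponding gap does. A continuous self-map of a simplex that preserves every face is onto. So there are distinct $t_i$ for which the integrals are proportional to $|y_{i+1}-y_i|$. By the parity assumption, a primitive $Y_0$ of a suitable real multiple of $\prod_j(x-t_j)^{e_j'-1}$ satisfies $Y_0(t_i)=y_i$ for all $i$. It has local degree $e_i'$ at $t_i$ and degree $1+\sum(e_i'-1)$.

View $Y_0$ as a map of the Riemann sphere, and call its domain sheet $0$. For each $i$ with $c_i\ge1$, slit sheet $0$ along $[t_i,t_{i+1}]$. Take $c_i$ further spheres, numbered $1,\dots,c_i$, each slit along the segment between $y_i$ and $y_{i+1}$ and equipped with the identity map. On each sheet call a side of the slit positive or negative according to the sign of the imaginary part of the map next to it. Glue the positive side on sheet $j$ to the negative side on sheet $j+1$ modulo $c_i+1$, matching points with the same image.

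Each slit of sheet $0$ has been filled with a disc, so the new surface is a sphere. The maps on the sheets define a branched covering $Y$ of degree $\deg Y_0+\sum c_i$, with local degree $e_i'+c_{i-1}+c_i=e_i$ at $t_i$. Its poles are the point $\infty$ of sheet $0$ and one simple pole on each new sheet. Give the surface the complex structure that makes $Y$ holomorphic.

The map sending $z$ on sheet $j$ to $\bar z$ on sheet $-j$ respects the gluing and changes $Y$ into $\bar Y$. It is thus an antiholomorphic involution, and it fixes the $t_i$ and the point $\infty$ of sheet $0$. By uniformisation, there is a coordinate in which this involution is complex conjugation and that point is $\infty$. In this coordinate $Y=Z/W$ is a real rational function and the $t_i$ are real.
\end{proof}

We apply the lemma with $m$ points of value $0$ and $m$ points of value $1$, all with $e_i=\mu$. Recall that $1\le\nu\le\mu$ and $m\ge2$. In the first four cases below, $\ell=2m$ and the values are $0,1,0,1,\dots$ The hypotheses then say that $c_{i-1}+c_i<\mu$ for all $i$, and that $c_{i-1}+c_i\equiv\mu\pmod 2$ for $1<i<2m$.
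\begin{itemize}
\item If $\mu$ is even and $\nu$ is odd, take $(c_i)=(\nu-1,0,\dots,0)$.
\item If $\mu$ and $\nu$ are even and $\nu<2m$, take $(c_i)=(\nu-2,0,\dots,0)$.
\item If $\mu$ and $\nu$ are even and $\nu\ge2m$, take $(c_i)=(\nu-2m+1,1,\dots,1)$.
\item If $\mu$ is odd and $\nu\ge m$, take $c_1=\nu-m$, and choose $c_2,\dots,c_{2m-1}\in\{0,1\}$ so that consecutive terms have opposite parity. Exactly $m-1$ of these are equal to $1$.
\item If $\mu$ is odd and $\nu<m$, start with the $2\nu$ values $0,1,\dots,0,1$. Continue with $m-\nu$ blocks, alternately $(2,1,0)$ and $(-1,0,1)$. Put $e_i=2$ at the values $2$ and $-1$. Take $c_2=c_4=\dots=c_{2\nu-2}=1$ and all other $c_i=0$. The sequence turns at the indices $2,\dots,2\nu-1$, where $e_i'=\mu-1$, and at the values $2$ and $-1$, where $e_i'=2$. Elsewhere $e_i'=\mu$.
\end{itemize}
We have $\sum c_i=\nu-2$ in the second case and $\sum c_i=\nu-1$ in the others. In all five cases $\deg W<\nu$ and
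\[
\deg Z=1+2m(\mu-1)-(\nu-1)+\delta=\sigma+\nu .
\]
Let $a$ and $b$ be the monic polynomials vanishing at the chosen points of value $0$ and $1$ respectively. Then $Z=Va^\mu$ and $Z-W=Ub^\mu$, with real $U,V$ of degree $\sigma+\nu-m\mu$. Both $U/a^\mu$ and $V/b^\mu$ are $O(z^{\sigma-r})$. Let $s_0,s_1$ be the corresponding splines that vanish on the left. They are distinct because $W\ne0$. By \eqref{eq:laurent} and \eqref{eq:abc}, they have the same right-hand polynomial, of degree at most $\sigma$. \qed

\subsection{Proof of Theorem \ref{thm:spline}(ii)}

\paragraph{Reduction to polynomials.}
Since $(2m-1)\mu\le r$, Lemma \ref{lem:ends} applies unless there are $2m$ distinct knots. Assume that there are, and use the notation \eqref{eq:abc}. Outside the convex hull of the knots, $u$ equals $u_-$ or $u_+$. Mapping this hull affinely onto $[-1,1]$ does not increase the right-hand side of the inequality. We may therefore assume that $-1$ and $1$ are knots.

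Some gap between consecutive knots then has length at least $1/m$. Let $u_*$ be the polynomial equal to $u$ on this gap. There are at most $2m-1$ knots on each side of it, so two applications of Lemma \ref{lem:ends} give
\[
\|u\|\le C(\|u_-\|+\|u_*\|+\|u_+\|).
\]
As in \eqref{eq:jump}, $u_*-u_-$ is a contour integral of $F_u$ around the knots to the left of the gap. Take for contour the circle whose diameter joins $-2$ to the middle of the gap. It stays at distance at least $1/(2m)$ from all knots, so $\|u_*-u_-\|\le C\|W\|$. It remains to prove that
\begin{equation}\label{eq:goal}
\|W\|\le C\big(\|P_u\|+\|P_{s_0}^{(\sigma)}\|\big).
\end{equation}
By continuity in $U$ for fixed knots, we may assume that $U$, and hence $W$, does not vanish at any root of $a$. As in the proof of the Mason--Stothers inequality, we use the Wronskian identity
\begin{equation}\label{eq:wr}
(Va^\mu)'W-Va^\mu W'=(ab)^{\mu-1}N ,
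\end{equation}
where $N=ab(VU'-V'U)+\mu UV(ab'-a'b)$.

\paragraph{Passage to the limit.}
Suppose that \eqref{eq:goal} fails. There is then a sequence of configurations, indexed by $l$, with $\|W_l\|=1$ and along which the right-hand side tends to $0$. The numbers $\lambda_l=\|U_l\|+\|V_l\|$ are bounded away from $0$, but they may be unbounded. Along a subsequence,
\[
a_l\to a,\quad b_l\to b,\quad W_l\to W\ne0,\quad (U_l,V_l)/\lambda_l\to(U,V)\ne(0,0),\quad 1/\lambda_l\to\tau\ge0 .
\]
From now on letters without an index denote these limits. The polynomials $a$ and $b$ have real roots, possibly multiple or common, and $ab$ vanishes at $\pm1$. We have
\begin{equation}\label{eq:lim}
Va^\mu-Ub^\mu=\tau W .
\end{equation}
Division by a monic polynomial of fixed degree is continuous. Hence \eqref{eq:wr} shows that $N_l/\lambda_l$ converges to a polynomial $N$, and the identity \eqref{eq:wr} holds for the limits.

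Along the sequence, $P_u$ and $P_{s_1}^{(\sigma)}=P_{s_0}^{(\sigma)}+P_u^{(\sigma)}$ tend to $0$. By \eqref{eq:laurent}, $W/(ab)^\mu=O(z^{-r-1})$ and $V/b^\mu=O(z^{\sigma-1-r})$. That is,
\[
\omega:=\deg W\le\nu-1<\mu,\qquad \deg(Va^\mu)\le\sigma+\nu-1 .
\]
If $V$ were zero, the left-hand side of \eqref{eq:lim} would have degree at least $m\mu>\omega$. So $V\neq0$, and
\[
Y=\frac{Va^\mu}W=\tau+\frac{Ub^\mu}W
\]
has a pole at infinity. Its derivative is $Y'=(ab)^{\mu-1}N/W^2$, and therefore $N\ne0$. Comparing degrees in \eqref{eq:wr} and using \eqref{eq:sigma}, we get
\begin{equation}\label{eq:deg}
0\le\deg N\le\sigma+\nu+\omega-2-2m(\mu-1)=\delta+\omega-\nu\le\delta-1 .
\end{equation}
This is a contradiction if $\delta=0$. In the two other cases we use the reality of the knots.

\paragraph{The case $\mu$ odd, $\nu<m$.}
Here $\delta=m-\nu$, and \eqref{eq:deg} gives $\deg(NW)\le m-2$. The function $Y_l=V_la_l^\mu/W_l$ vanishes at the $m$ distinct roots of $a_l$. Consider the open interval between two consecutive roots. Either $W_l$ vanishes in it, or $Y_l'=(a_lb_l)^{\mu-1}N_l/W_l^2$ has integral zero over it. In the second case $N_l$ vanishes in it, because $\mu-1$ is even. So $N_lW_l$ has at least $m-1$ zeros in $[-1,1]$. By Hurwitz's theorem, the nonzero limit $NW$ of $N_lW_l/\lambda_l$ has at least $m-1$ zeros counted with multiplicity. This is a contradiction.

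\paragraph{The case $\mu,\nu$ even, $\nu<2m$.}
Here $\delta=1$, so $N$ is constant and $\omega=\nu-1$ is odd. Since $\omega<\mu$, we have $Y=0$ at the roots of $a$ and $Y=\tau$ at the roots of $b$. The critical values of $Y$ thus lie in $\{0,\tau,\infty\}$. If $\tau=0$, then $Y$ is branched over $0$ and $\infty$ only and has a single zero. But it vanishes at both $-1$ and $1$. Hence $\tau>0$, and $a$ and $b$ are coprime.

Let $t$ be a root of $ab$ of multiplicity $i\ge1$, and let $j\ge0$ be its multiplicity in $W$. The order of $Y'$ at $t$ equals $(\mu-1)i-2j$, and it is at least $\mu i-j-1$. So $i=1$ and $j=0$. At a root of $W$ of multiplicity $j$, the pole of $Y'$ has order $2j$, and this order is at most $j+1$. So the roots of $W$ are simple poles of $Y$. One of them, say $w$, is real because $\omega$ is odd.

Move to the right from $w$ along the real line. The function $Y$ comes from $\pm\infty$ towards $[0,\tau]$. It cannot turn before reaching this segment, and it is unbounded at infinity. So it reaches $0$ or $\tau$ at a first point $t$. We claim that $Y'(t)=0$. Otherwise $Y$ would map a neighbourhood of $[w,t]$ bijectively onto a neighbourhood of an arc joining two of the points $0,\tau,\infty$. Loops in that neighbourhood generate the fundamental group of the sphere minus these three points. One sheet of $Y$ would then be fixed by the whole monodromy group. This is impossible, since the group is transitive and $\deg Y\ge2$.

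So $t$ is a root of $ab$. As $\mu-1$ is odd, $Y$ turns at $t$ and moves away from $[0,\tau]$. It meets no other root of $ab$ before its next pole. Repeating the argument from that pole if it is finite, and likewise to the left of $w$, we find a root of $W$ between any two consecutive roots of $ab$. Hence $\nu-1\ge2m-1$, a contradiction. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Proposition \ref{prop:local}}

Collect the jumps of $f$ in the spline
\[
s_f=\sum_{t\in\x}\sum_{j=k}^{r-1}\frac{f^{(j)}(t+)-f^{(j)}(t-)}{j!}(\cdot-t)_+^j .
\]
The derivatives of $f$ of order less than $k$ are continuous, so $f-s_f$ is $C^{r-1}$. As $s_f^{(r-1)}$ is piecewise constant, $(f-s_f)^{(r-1)}$ satisfies the H\"older condition of exponent $\alpha-r+1$ with constant $(m+1)L$. Hence, on any interval of length $\eta\le2$, the function $f-s_f$ is within $C\eta^\alpha$ of a polynomial of degree less than $r$. The same holds for $g$. On $[x-Rh,x+Rh]$ we can therefore write $g-f=u+O(h^\alpha)$, where $u$ is $s_g-s_f$ plus such a polynomial.

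Each half of this interval contains $2m+1$ disjoint blocks of $r$ consecutive cells of length $h$. On each side of $x$ choose a block whose interior misses $\x\cup\y$. Discard the knots that do not lie between the two blocks, by continuing $u$ outwards as a polynomial from each block. This does not change $u(x)$. A polynomial of degree less than $r$ is determined by its means over $r$ consecutive cells. After mapping $[x-Rh,x+Rh]$ onto $[-1,1]$, we thus have
\[
\|u_-\|+\|u_+\|\le C([f-g]_{x,h}+h^\alpha).
\]
Part (i) now follows from Lemma \ref{lem:ends}.

The inequality in (ii) always holds with $h^\beta$ in place of $h^{\beta^*}$. This is trivial for $\beta=0$. For $\beta>0$, the function $g-f$ is within $Ch^\beta$ of its Taylor polynomial of degree $k-1$ at $x$, and that polynomial is controlled by its cell means.

It remains to prove the inequality with $h^\sigma$ when $m$ is critical. If fewer than $2m$ knots lie between the blocks, Lemma \ref{lem:ends} gives it with $h^\alpha\le h^\sigma$. Otherwise no knot was discarded, and $\x\subset(x-\frac12,x+\frac12)$. On $[x-1,x+1]$ write $f-s_f=Q+O(1)$, with $Q$ a polynomial of degree less than $r$. On $[x-1,x-\frac12]$ we have $s_f=0$ and $|f|\le M$. So $Q$ is bounded there, and hence on $[x-1,x+1]$. On $[x+\frac12,x+1]$ we have $P_{s_f}=s_f=f-Q+O(1)$, which is bounded. Consequently $|P_{s_f}^{(\sigma)}|\le C$ on $[x-1,x+1]$. After rescaling, this derivative is at most $Ch^\sigma$, and Theorem \ref{thm:spline}(ii) concludes the proof. \qed

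\subsection{Proof of Theorem \ref{thm:LB}}

We use the following consequence of Theorems 2.2 and 2.5 in \cite{Tsyb}. Let $Q\ge1$, and let $f_0,\dots,f_Q$ be densities at mutual distance at least $2d$ whose Kullback divergences satisfy $n\,\mathrm{KL}(f_j,f_0)\le\frac1{10}\log(Q\vee2)$. Then, under one of them, any given estimator makes an error of at least $d$ with probability bounded below by a positive absolute constant.

Let $f_*$ be a Gaussian density whose variance is so large that $f_*\in\Sigma(\gamma,L/2,M/2,\R)$ for $\gamma=\alpha$ and $\gamma=\beta$. All hypotheses will be small perturbations of $f_*$ on a fixed compact set, so that $\mathrm{KL}(f_j,f_0)\le C\|f_j-f_0\|_2^2$. Below, $\eps>0$ is a small constant.

\paragraph{The smooth term.}
This part is classical. Let $\zeta\ne0$ be smooth, with integral zero and support in $(0,1)$. Consider the densities $f_*+\eps H^\alpha\sum_j\theta_j\zeta(\cdot/H-j)$, where $\theta_j\in\{0,1\}$ and the sum runs over the cells of length $H$ in $I_0$. They belong to every $\F(\x)$. The Varshamov--Gilbert bound selects $e^{c/H}$ of them at mutual $L_p$ distance at least $c\eps H^\alpha$, and $n\,\mathrm{KL}\le C\eps^2/H$. Hence $\Risk_n\ge\Risk_n^\circ\ge c\phi_n$.

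\paragraph{From splines to densities.}
Fix $s\in\Spl_m$ with knot set $\mathbf t$, $s_-=0$ and $\deg s_+\le\beta^*$. Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ on $I_1$. For $y\in I_0$ and small $h$ set
\[
S=h^{\beta^*}s\Big(\frac{\cdot-y}h\Big),\qquad f_{s,y}=f_*+\eps\chi\,(S-\kappa),\qquad \kappa=\frac{\int\chi S}{\int\chi}.
\]
We check that $f_{s,y}\in\F(y+h\mathbf t)$ for $\eps$ small, uniformly in $y$ and $h$. The function $S$ is bounded on the support of $\chi$, so $f_{s,y}$ is a density bounded by $M$. On the two unbounded pieces, $S$ is a polynomial with bounded coefficients. On the bounded pieces, $\chi=1$ and $S^{(r-1)}$ is constant. This gives the piecewise condition.

For the global condition we may assume $k\ge1$, and it suffices to consider $S$ on $I_1$. If $\deg s_+\ge k$, then $\beta^*\ge k$ and $|S^{(k)}|\le Ch^{\beta^*-k}(1+1/h)^{\beta^*-k}\le C$. If $\deg s_+<k$, then $s^{(k-1)}$ is bounded and Lipschitz on $\R$, hence H\"older with exponent $\beta-k+1$. The corresponding constant for $S^{(k-1)}$ is at most $Ch^{\beta^*-\beta}\le C$.

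If two such splines have a nonzero, compactly supported difference, the two constants $\kappa$ differ by $O(h^{\beta^*+1})$. For $y$ in the middle half of $I_0$ it follows that
\begin{equation}\label{eq:sep}
\|f_{s_1,y}-f_{s_0,y}\|_{p,I_0}^p\ge c\eps^ph^{p\beta^*+1},\qquad
\mathrm{KL}(f_{s_1,y},f_{s_0,y})\le C\eps^2h^{2\beta^*+1}.
\end{equation}

\paragraph{The case $m\mu>r$.}
Here $\beta^*=\beta$. Let $a$ be monic of degree $m$ with simple real roots, and define $s$ by $s_-=0$ and $F_s=1/a^\mu$. By \eqref{eq:laurent}, $s$ is nonzero and compactly supported. The densities $f_*$ and $f_{s,y}$ belong to the same class $\F(y+h\mathbf t)$. With $h=n^{-1/(2\beta+1)}$, \eqref{eq:sep} gives $\Risk_n^\circ\ge c\psi_n(\beta)$.

Next take $h=(\log n/n)^{1/(2\beta+1)}$, and $Q\asymp1/h$ points $y_j$ in the middle half of $I_0$ for which the functions $s((\cdot-y_j)/h)$ have disjoint supports. The densities $f_*$ and $f_{s,y_j}$ are pairwise separated as in \eqref{eq:sep}. Moreover $n\,\mathrm{KL}(f_{s,y_j},f_*)\le C\eps^2\log n\le\frac1{10}\log Q$. Hence $\Risk_n\ge c\bar\psi_n(\beta)$.

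\paragraph{The case $m\mu\le r<2m\mu$.}
It suffices to find distinct $s_0,s_1\in\Spl_m$ that vanish on the left and share a right-hand polynomial of degree at most $\beta^*$. Then \eqref{eq:sep} with $h=n^{-1/(2\beta^*+1)}$ gives $\Risk_n\ge c\psi_n(\beta^*)$. If $m$ is critical, Theorem \ref{thm:spline}(i) provides such a pair.

Otherwise $\nu>\mu$. Fix coprime monic $a,b$ of degree $m$ with simple real roots. The pairs $(U,V)$ of real polynomials of degree less than $(m-1)\mu$ form a space of dimension $2(m-1)\mu$. For such a pair, $W=Va^\mu-Ub^\mu$ has degree less than $(2m-1)\mu$. The condition $\deg W<\nu$ amounts to $(2m-1)\mu-\nu<2(m-1)\mu$ linear equations, so it has a nonzero solution. For this solution $W\ne0$, since otherwise $a^\mu$ would divide $U$, forcing $U=V=0$. Finally $U/a^\mu=O(z^{-\mu-1})=O(z^{k-1-r})$. By \eqref{eq:laurent}, the common polynomial has degree at most $k-1<\beta$. \qed

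\subsection{Proof of Theorem \ref{thm:adapt}}

Let $f\in\F(\x)$ with $|\x|=m$. At most $Cn$ cells are tested. By \eqref{eq:bern} and the choice of $A$, the density $f$ is admissible outside an event of probability $Cn^{-p}$, whose contribution to the risk is negligible. When $f$ is admissible we have $|\hat\y|\le m$, and
\begin{equation}\label{eq:adm}
[f-\hat g]_{x,h}\le2A\sqrt{\log n}\;v(h)\qquad\text{for $x\in I_0$ and dyadic }h\in\big[\tfrac{\log n}n,\tfrac1{2R}\big].
\end{equation}
Put $\Delta(x)=d_{\x\cup\hat\y}(x)$ and $B=\{\Delta<RH\}\cap I_0$, so that $|B|\le CH$. Proposition \ref{prop:local}(i) with $h=H$ gives
\[
|\hat g-f|\le C\sqrt{\log n}\,v(H)\le t_n
\]
on $I_0\setminus B$, and on all of $I_0$ if $2m\mu\le r$. So \eqref{eq:split} holds. Since $I_0\setminus B\subset\{d_\x\ge H\}$, its first integral is controlled by \eqref{eq:kernel}. This settles the case $2m\mu\le r$.

Otherwise let $\bar h=\langle(\log n/n)^{1/(2\beta^*+1)}\rangle$ and $x\in B$. If $\Delta(x)\ge R\bar h$, apply part (i) with the largest dyadic $h\le\Delta(x)/R$. If not, apply part (ii) with $h=\bar h$. In both cases $|\hat g(x)-f(x)|\le C\sqrt{\log n}\,v(\bar h+\Delta(x))$. As $|\x\cup\hat\y|\le2m$,
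\[
\int_B|\hat g-f|^p\le C\int_0^{RH}\Big(\frac{\log n}{n(\bar h+y)}\Big)^{p/2}dy .
\]
This is at most $C\bar\psi_n(\beta^*)$ if $p>2$, and at most $CHv(H)^p\log^2n\le C\phi_n$ if $p\le2$. \qed

\subsection{Proof of Corollary \ref{cor:sup}}

The two upper bounds without a logarithm follow from \eqref{eq:T} and \eqref{eq:point}, because $\Psi\le2$ and $v(H)\log n\le Cv(h_*)$. For the others, use the fit $\hat g$ of Section \ref{sec:adapt}, restricted to $\y=\x$ when $\x$ is known. Combine \eqref{eq:adm} with Proposition \ref{prop:local}(i) at $h=\langle(\log n/n)^{1/(2\alpha+1)}\rangle$ for the entries involving $\alpha$, and with part (ii) at $h=\bar h$ for the last entry.

The lower bound $(\log n/n)^{\alpha/(2\alpha+1)}$ is classical. It follows from the hypotheses $f_*+\eps h^\alpha\zeta(\cdot/h-j)$ with $h=(\log n/n)^{1/(2\alpha+1)}$. The other lower bounds follow from the hypotheses in the proof of Theorem \ref{thm:LB}, which are at uniform distance at least $c\eps h^{\beta^*}$ from each other on $I_0$. \qed

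\end{document}
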